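# Optimal Online Bitrate Selection over Discrete Bitrate Sets for 360-Degree Video Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract**—In tile-based 360-degree video streaming, a player picks one of a few encoded bitrates for each tile before it knows the user's field of view (FoV) or the downloading capacity. Tang and Wong bounded the dynamic regret of this problem when the bitrates range over an interval, and left nonconvex bitrate sets open. We propose a randomized algorithm, called DBS360, that works on every bitrate set under delayed feedback. For FoVs of regular shape, its dynamic regret has the order that is optimal in the convex case, with no extra factor in the number of tiles, bitrate levels, or segments. We prove a matching lower bound. For arbitrary FoVs, the bound grows by one logarithm of the FoV size. These results rest on the structure of the quality of experience (QoE): if only concavity and a gradient bound are assumed, a discrete set costs the square root of the number of tiles. The algorithm takes time exponential in the number of tiles, and we show that polynomial time is impossible unless NP = RP.

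**Index Terms**—360-degree video, discrete bitrates, dynamic regret, delayed feedback, online mirror descent, mutual information.

## 1 Introduction

### 1.1 Background and Motivation

A viewer of a 360-degree video sees only part of the scene at a time. Viewport adaptive streaming exploits this by cutting the video into $I$ segments and each segment into $K$ tiles. The player can then spend its bandwidth on the tiles that are likely to be watched. For a new video without viewing history, it must learn these tiles during playback.

This task has two difficulties. First, the FoV of a segment is revealed only at playback, when several later segments have already been requested. Second, the server stores only $L$ versions of each tile, so the decision set is finite. Online convex optimization handles the first difficulty but not the second. The QoE is nonlinear in the bitrates, and rounding a fractional decision can lose a constant amount on every segment.

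### 1.2 Related Work

Tang and Wong in [1] formulated the problem and proposed the gradient method OBS360. Their main theorem assumes a convex bitrate set and compares the player with the per-segment optimal decisions. For every stepsize, its bound is at least

$$
\overline Q\sqrt{I\left(R^2(1+V_\emptyset)+2RV_r\right)}. \tag{1}
$$

Here $\overline Q$ bounds the subgradients, $R$ is the diameter of the decision set, $V_\emptyset$ counts the decisions made without new feedback, and $V_r$ measures the variation of the optimal decisions. They asked for sublinear dynamic regret under a nonconvex decision set. Zeynali *et al.* in [2] gave a near-optimal tile selection algorithm in a different model, where viewing probabilities are supplied to the player.

For convex sets, stronger results are known. Zhang *et al.* in [3] obtained the optimal dynamic regret against arbitrary comparators without delay. Wan *et al.* in [4] obtained

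$$
O\Big(\overline Q\sqrt{(R^2+RP_2)D}\Big) \tag{2}
$$

for feedback that arrives in order, together with a worst-case lower bound. Here $P_2$ is the Euclidean path length of the comparator, and $D$ is $I$ plus the total delay. Qiu *et al.* in [5] removed the order assumption, and Jacobsen *et al.* in [6] obtained guarantees on all time intervals, both up to logarithmic factors. These algorithms output fractional decisions.

Methods for nonconvex problems give weaker bounds in our setting. One can treat the $L^K$ bitrate vectors as experts [7], [8]. Even against a fixed comparator, the standard guarantee then exceeds (2) by a factor of order at least $\sqrt{W\ln L}$ in the worst case, where $W$ is the FoV area in tiles. Hazan and Kale in [9] required submodular losses, which a concave utility need not give. Suggala and Netrapalli in [10] bounded the static regret for Lipschitz losses with an extra polynomial factor in the dimension. Xu and Zhang in [11] obtained dynamic regret of order $I^{2/3}(1+V)^{1/3}$, where $V$ is the variation of the losses. The contraction inequality of Rakhlin *et al.* in [12] handles Lipschitz functions of a linear form, but it concerns static regret without delay and loses a power of $\log I$.

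### 1.3 Solution Approach and Contributions

DBS360 runs mirror descent on probability distributions over bitrate vectors. Its regularizer is a weighted sum of mutual informations between a random bitrate vector and increasingly accurate noisy summaries of it. The summaries suffice to estimate the QoE under every admissible FoV, yet they are insensitive to individual tiles. This is what removes the extra dependence on the dimension.

Several ingredients come from earlier work. Chaining of mutual information was developed for generalization bounds [13], [14], and chaining algorithms for online learning appear in [15]. Lugosi and Neu in [16] used a smoothed relative entropy as a strongly convex functional. Noisy dyadic summaries come from differential privacy [17], [18]. The path-length analysis of mirror descent follows [19], and the tuning of stepsizes follows [3], [4], [8]. To our knowledge, the regularizer for the QoE and the following results are new.

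- *Dynamic Regret on Every Bitrate Set:* DBS360 has regret $O\big(\vartheta G\sqrt{(R^2+\Delta P)D}\big)$ against every comparator, without knowing $I$, $D$, or $P$ (Theorem 1). Here $G$ is the gradient bound of the QoE, $\Delta$ is the bitrate range, and $P$ is the $\ell_1$ path length, so $\Delta P\le RP_2$. The factor $\vartheta$ is a constant for regular FoVs and is always at most $\log_2(2W)$. A small modification also covers the variation condition of [1] (Corollary 2).
- *Optimality:* For regular FoVs, the bound is tight up to a constant on every bitrate set (Theorem 2). For arbitrary FoVs and Lipschitz utilities, a factor $\sqrt{\log W}$ is necessary (Proposition 2).
- *Limits of Other Approaches:* Concavity and a gradient bound alone force an extra factor $\sqrt K$ (Proposition 1). No polynomial-time algorithm has a comparable guarantee unless NP = RP (Proposition 3).

Section 2 describes the model, and Section 3 develops and analyzes the algorithm. Section 4 contains the lower bounds, and Section 5 concludes.

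## 2 System Model

We use the model of [1], with the geometry of the FoV made explicit.

### 2.1 Model Setting

#### 2.1.1 Video Model

Each segment lasts $\beta$ seconds. Its frame is a planar rectangle made of $K$ unit square tiles. Each tile is available at the bitrates $\mathcal R=\{R_1<\dots<R_L\}$, where $L\ge2$. Let $\Delta=R_L-R_1$. The decision set $\mathcal R^K$ has Euclidean diameter $R=\Delta\sqrt K$.

#### 2.1.2 User Model

The FoV of segment $i$ is a measurable subset $\mathcal V_i$ of the frame with area $W_i>0$. Let $\omega_{i,k}\in[0,1]$ be the area of its overlap with tile $k$, so that $\sum_k\omega_{i,k}=W_i$. A vector $\boldsymbol r\in\mathcal R^K$ gives the viewing bitrate $\mu_i(\boldsymbol r)=\sum_k\omega_{i,k}r_k$ and the utility $u_i(\mu_i(\boldsymbol r))$. The average downloading capacity for the segment is $\bar d_i$.

### 2.2 Problem Formulation

The parameters $(u_i,\mathcal V_i,\bar d_i)$ are revealed after segment $i$ is viewed, and segments are viewed in order. When the player makes decision $\boldsymbol r_i^o$, it therefore knows the parameters of segments $1,\dots,i-1-m_i$ for some $m_i\ge0$. Define

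$$
D_i=\sum_{s\le i}(1+m_s),\qquad D=D_I .
$$

The player may randomize. The parameters of segment $i$ and the number $m_i$ may depend on all earlier decisions, but not on the random draw of $\boldsymbol r_i^o$. In particular, $\bar d_i$ is treated as a parameter of the segment, as in [1].

## 3 Online Algorithm Design

We state the objective and the metric, present the algorithm, and then prove its guarantee. Throughout, $C,C_0,C_1$ denote absolute constants, which we do not optimize.

### 3.1 Per-Segment Problem

Up to terms that do not depend on $\boldsymbol r$, the per-segment QoE of [1] is

$$
\widetilde Q_i(\boldsymbol r)=u_i(\mu_i(\boldsymbol r))+l^{\rm E}\mu_i(\boldsymbol r)-l^{\rm A}\sum_k\omega_{i,k}\left[\frac{\mu_i(\boldsymbol r)}{W_i}-r_k\right]^+-c_i\sum_kr_k, \tag{3}
$$

where $c_i=l^{\rm RB}\beta/\bar d_i$. The nonnegative coefficients $l^{\rm E}$, $l^{\rm A}$, and $l^{\rm RB}$ price inter-segment degradation, intra-segment degradation, and rebuffering. Let $\boldsymbol r_i^*$ maximize (3) over $\mathcal R^K$.

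### 3.2 Performance Metrics

For a comparator sequence $\boldsymbol v=(\boldsymbol v_1,\dots,\boldsymbol v_I)$ in $\mathcal R^K$, define

$$
\mathrm{Reg}_I(\boldsymbol v)=\sum_{i=1}^I\big(\widetilde Q_i(\boldsymbol v_i)-\widetilde Q_i(\boldsymbol r_i^o)\big),\qquad P(\boldsymbol v)=\sum_{i=2}^I\|\boldsymbol v_i-\boldsymbol v_{i-1}\|_1 .
$$

The regret in [1] is the case $\boldsymbol v=\boldsymbol r^*$. We write $\overline{\mathrm{Reg}}_I(\boldsymbol v)$ when each $\widetilde Q_i(\boldsymbol r_i^o)$ is replaced by its mean under the distribution from which $\boldsymbol r_i^o$ is drawn. The two quantities have the same expectation.

### 3.3 Online Bitrate Selection Algorithm

Normalize the bitrates by $x_k=(r_k-R_1)/\Delta$. The decision set becomes a finite set $\mathcal X\subset[0,1]^K$, and the loss is $f_i(x)=-\widetilde Q_i(\boldsymbol r)$. Let $\mathcal P$ be the simplex of distributions on $\mathcal X$, let $\delta_x$ be a point mass, and write $\langle f,p\rangle=\sum_xf(x)p(x)$.

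#### 3.3.1 Regularizer

Let $\Psi$ be convex and continuously differentiable on all of $\mathcal P$. Its gradient $\psi_p$ at $p$ is a function on $\mathcal X$, defined up to an additive constant. Its Bregman divergence is

$$
B(p,q)=\Psi(p)-\Psi(q)-\langle\psi_q,p-q\rangle .
$$

We call $\Psi$ a *$\Gamma$-regularizer* for a class $\mathcal F$ of losses if, for all $f\in\mathcal F$, $p,q\in\mathcal P$, and $x,x'\in\mathcal X$,

$$
B(p,q)\ge\frac{\langle f,p-q\rangle^2}{2\Gamma}, \tag{4}
$$

$$
|\psi_p(x)-\psi_p(x')|\le\Gamma\|x-x'\|_1 . \tag{5}
$$

Property (4) limits the damage from stale feedback, and (5) limits the cost of a moving comparator. Section 3.4.2 constructs such a function explicitly.

#### 3.3.2 DBS360 Algorithm

The *budget* of segment $i$ is the least $E\in\{1,2,4,\dots\}$ with $E\ge D_i$. Segments with the same budget form an *epoch*. The algorithm restarts at each epoch and ignores feedback from earlier epochs. Within an epoch, we renumber the segments from $1$ and let $m_i$ count only the unobserved earlier segments of that epoch. Then $\sum_i(1+m_i)\le E$.

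For $\nu=1,\dots,1+\log_2E$, learner $\nu$ has stepsize $\eta_\nu=2^\nu\sqrt{K/E}$. It starts from the uniform distribution $q_1^\nu$. When segment $s$ is observed, it computes

$$
q_{s+1}^\nu\in\arg\min_{q\in\mathcal P}\ \eta_\nu\langle f_s,q\rangle+B(q,q_s^\nu). \tag{6}
$$

Its proposal for segment $i$ is $q^\nu_{i-m_i}$, which has loss $\ell_{i,\nu}=\langle f_i,q^\nu_{i-m_i}\rangle$. The learners are combined by the probability vectors

$$
w_{s,\nu}\propto2^{-\nu}\exp\Big(-\tau\sum_{t<s}\ell_{t,\nu}\Big),\qquad \tau=\frac1{\Gamma\sqrt{KE}} . \tag{7}
$$

**Algorithm 1: DBS360.** For each segment $i$:

1. Compute its budget, and restart if the budget has changed.
2. For each newly observed segment $s$ of the epoch, in order, compute $q^\nu_{s+1}$ and $w_{s+1}$ by (6) and (7).
3. Draw $x$ from $p_i=\sum_\nu w_{i-m_i,\nu}\,q^\nu_{i-m_i}$.
4. Request each tile $k$ at bitrate $R_1+\Delta x_k$.

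The analysis assumes that the convex programs (6), which have $L^K$ variables, are solved exactly.

### 3.4 Performance Analysis

#### 3.4.1 Condition on the Parameters

For $a=0,1,\dots$, the *squares of level $a$* are the half-open cells of the planar grid with side $2^{-a}\sqrt W$. All these grids have the same origin.

**Condition 1 (Known Bounds).** *The player knows $U>0$, $c>0$, $W\in[1,K]$, and $\chi\in[1,\infty]$ such that, for every segment:*

- *$u_i$ is $U$-Lipschitz, $0\le c_i\le c$, and $W_i\le W$;*
- *for every $a$, the boundary of $\mathcal V_i$ meets at most $\chi2^a$ squares of level $a$.*

The choice $\chi=\infty$ allows every overlap pattern. A curve no longer than the side of a square meets at most four squares of that level. Hence, a boundary made of $n$ curves of total length $\ell\sqrt W$ admits $\chi=4(\ell+n)$. We call FoVs with $\chi=O(1)$ *regular*. They include rectangles and ellipses of bounded aspect ratio, also when these wrap around the frame. We do not assume that $u_i$ is concave, and we extend it to a $U$-Lipschitz function on the real line.

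Define

$$
A=U+l^{\rm E}+l^{\rm A},\qquad G=A\sqrt W+c\sqrt K,\qquad \vartheta=\min\{\chi,\log_2(2W)\}.
$$

The degradation sum in (3) is a maximum of linear functions whose $k$th coefficients are at most $\omega_{i,k}$ in absolute value. Since $\sum_k\omega_{i,k}^2\le W$, the function $\widetilde Q_i$ is $G$-Lipschitz in the Euclidean norm. Thus $G$ plays the role of $\overline Q$ in (1) and (2).

#### 3.4.2 Construction of the Regularizer

A *summary* of $x\in\mathcal X$ is a finite random vector $Y=\phi(x)+Z$. The coordinates $Z_n$ are independent, and each is of one of two types:

- Laplace, with density $\frac{\gamma_n}2e^{-\gamma_n|z|}$ and variance $2/\gamma_n^2$;
- centered Gaussian with variance $1/\gamma_n$, allowed only if $\phi_n$ takes values in $[0,1]$.

The summary has *cost* $\kappa$ if

$$
\sum_n\gamma_n|\phi_n(x)-\phi_n(x')|\le\kappa\|x-x'\|_1\quad\text{for all }x,x'\in\mathcal X .
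$$

Concatenating summaries with independent noises adds their costs. Summaries serve only to define $\Psi$, and the player never observes them. Below, the *error* of an estimator is its root mean square error, maximized over $x\in\mathcal X$.

**Lemma 1 (From Summaries to a Regularizer).** *Let $Y_1,Y_2,\dots$ be summaries with independent noises and positive costs $\kappa_j$, and let $\bar\kappa_j=\kappa_1+\dots+\kappa_j$. Let $e_0,e_1,\dots$ be positive numbers tending to zero. Suppose that each $f\in\mathcal F$ is within $e_0$ of a constant, and that $f(x)$ can be estimated from $Y_j$ with error at most $e_j$ for each $j\ge1$. If*

$$
\Gamma=\sum_{j\ge1}e_{j-1}\sqrt{\bar\kappa_j}<\infty,
$$

*then the following function is a $\Gamma$-regularizer for $\mathcal F$:*

$$
\Psi(p)=-\sum_{j\ge1}\lambda_j\,\mathsf I(X;Y_1,\dots,Y_j),\qquad\lambda_j=\frac{e_{j-1}}{\sqrt{\bar\kappa_j}} . \tag{8}
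$$

*Here $X\sim p$, the summaries are applied to $X$, and $\mathsf I$ denotes mutual information.*

*Proof.* Fix $j$ and write $(Y_1,\dots,Y_j)=\phi(X)+Z$. Let $\rho_p$ be the density of this vector, which is linear in $p$. The noise is additive, so

$$
\Psi_j(p):=-\mathsf I(X;Y_1,\dots,Y_j)=\int\rho_p\ln\rho_p+\text{const}.
$$

The density $\rho_p$ is a mixture of finitely many translates of the noise density. Hence $|\ln\rho_p(y)|$ is bounded by a multiple of $1+\|y\|^2$, uniformly in $p$. By dominated convergence, $\Psi_j$ is continuously differentiable on $\mathcal P$, with gradient

$$
\psi_{j,p}(x)=H(\phi(x)),\qquad H(z)=\mathbb E\ln\rho_p(z+Z).
$$

*Proof for Property (5):* In a Laplace coordinate $n$, a shift by $t$ changes every mixture component by a factor of at most $e^{\gamma_n|t|}$. Thus $H$ is $\gamma_n$-Lipschitz in $z_n$. In a Gaussian coordinate,

$$
\partial_n\ln\rho_p(y)=\gamma_n\big(\mathbb E[\phi_n(X)\mid\phi(X)+Z=y]-y_n\big).
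$$

The conditional mean lies in $[0,1]$, and $\mathbb EZ_n=0$. Therefore $|\partial_nH(z)|\le\gamma_n$ whenever $z_n\in[0,1]$. Moving from $\phi(x)$ to $\phi(x')$ one coordinate at a time gives

$$
|\psi_{j,p}(x)-\psi_{j,p}(x')|\le\bar\kappa_j\|x-x'\|_1 .
$$

We have $\sum_j\lambda_j\bar\kappa_j=\Gamma$, $\sum_j\lambda_j\le\Gamma/\kappa_1$, and $|\Psi_j|\le\ln|\mathcal X|$. Normalize each gradient to vanish at a fixed point of $\mathcal X$. Then the series (8) and the series of its gradients both converge uniformly. So $\Psi$ is continuously differentiable and satisfies (5).

*Proof for Property (4):* Let $p$ have positive entries, and let $h$ be a function on $\mathcal X$ with $\sum_xh(x)=0$. Put $g=h/p$, so that $\mathbb Eg(X)=0$. Let $g^{(j)}$ and $f^{(j)}$ be the conditional expectations of $g(X)$ and $f(X)$ given $Y_1,\dots,Y_j$, with $f^{(0)}=\mathbb Ef(X)$. Bayes' formula gives $g^{(j)}=\rho_h/\rho_p$. The second derivative of $\Psi_j$ in direction $h$ is therefore

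$$
\partial_h^2\Psi_j(p)=\int\frac{\rho_h^2}{\rho_p}=\|g^{(j)}\|_{L^2}^2 .
$$

In particular, $\Psi_j$ is convex.

Conditional expectation minimizes the mean square error, so $\|f(X)-f^{(j)}\|_{L^2}\le e_j$. It follows that $f^{(j)}\to f(X)$ in $L^2$. Moreover, $f^{(j)}-f^{(j-1)}$ is a conditional expectation of $f(X)-f^{(j-1)}$, so its norm is at most $e_{j-1}$. Now

$$
\langle f,h\rangle=\mathbb E[f(X)g(X)]=\sum_{j\ge1}\mathbb E\big[(f^{(j)}-f^{(j-1)})\,g^{(j)}\big].
$$

Two applications of the Cauchy–Schwarz inequality yield

$$
\langle f,h\rangle^2\le\Big(\sum_j\frac{e_{j-1}^2}{\lambda_j}\Big)\sum_j\lambda_j\|g^{(j)}\|_{L^2}^2=\Gamma\sum_j\lambda_j\,\partial_h^2\Psi_j(p).
$$

For $p,q$ with positive entries and $h=p-q$, Taylor's formula then gives

$$
B(p,q)=\int_0^1(1-t)\sum_j\lambda_j\,\partial_h^2\Psi_j(q+th)\,dt\ge\frac{\langle f,h\rangle^2}{2\Gamma}.
$$

Continuity extends this to all of $\mathcal P$. ∎

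We next find cheap summaries for the QoE. For a FoV $\mathcal V$ with overlaps $\omega_k$, define the *clipped viewing bitrate*

$$
F(\theta)=\sum_k\omega_k\min\{x_k,\theta\},\qquad\theta\in[0,1].
$$

The estimators below depend on $\mathcal V$ and $\theta$, but the summaries do not.

**Lemma 2 (Summaries for All FoVs).** *There are summaries $Y_j$ with costs $\kappa_j$, and numbers $\epsilon_j\to0$ with $\epsilon_0=W$, that have two properties. For every $\theta$ and every FoV allowed by Condition 1, $F(\theta)$ can be estimated from $Y_j$ with error at most $\epsilon_j$. In addition,*

$$
\sum_{j\ge1}\epsilon_{j-1}\sqrt{\bar\kappa_j}\le C_0\,\vartheta\sqrt W . \tag{9}
$$

*Proof.* We give one construction for each term in the definition of $\vartheta$.

*Construction (A), for finite $\chi$:* For a point $y$ in tile $k$, put $x(y)=x_k$. Consider the solid

$$
\Sigma_x=\{(y,t):\ y\text{ in the frame},\ 0\le t<x(y)\}.
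$$

Then $F(\theta)$ is the volume of $\Sigma_x\cap(\mathcal V\times[0,\theta))$. The symmetric difference of $\Sigma_x$ and $\Sigma_{x'}$ has volume $\|x-x'\|_1$.

The summary $Y_j$ has one coordinate for each box $S\times T$. Here $S$ is a square of level at most $j$ that meets the frame, and $T\subseteq[0,1)$ is a dyadic interval of length at least $2^{-j}$. The coordinate is the volume of $\Sigma_x\cap(S\times T)$ plus Laplace noise with $\gamma=2^{3j/2}/W$. Each point lies in at most $(j+1)^2$ boxes, so we may take

$$
\kappa_j=(j+1)^22^{3j/2}/W .
$$

To estimate $F(\theta)$, take the maximal squares of level at most $j$ that are contained in $\mathcal V$. At most one has level $0$, since $\mathcal V$ has area at most $W$. The parent of any other such square meets both $\mathcal V$ and its complement, and hence meets the boundary. The number of maximal squares is thus at most

$$
1+\sum_{a=1}^j4\chi2^{a-1}\le4\chi2^j .
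$$

The uncovered part of $\mathcal V$ lies in squares of level $j$ that meet the boundary, so its area is at most $\chi W2^{-j}$. Similarly, apart from a piece of length at most $2^{-j}$, the interval $[0,\theta)$ is a disjoint union of at most $j$ of the intervals $T$.

Our estimator adds the coordinates of $Y_j$ over all products of these squares and intervals. Its bias is at most $(\chi+1)W2^{-j}$. Its variance is at most

$$
4\chi2^jj\cdot2W^28^{-j}=8\chi jW^24^{-j}.
$$

We may therefore take $\epsilon_j=3\chi W2^{-j}\sqrt{j+1}$ for $j\ge1$. Since $\bar\kappa_j\le2\kappa_j$, the sum in (9) is at most

$$
9\chi\sqrt W\sum_{j\ge1}(j+1)^{3/2}2^{-j/4}=O(\chi\sqrt W).
$$

*Construction (B), for arbitrary FoVs:* Let $j_0=\lceil\log_2W\rceil$ and $\epsilon_j=W2^{-j}$. Let $0=t_1<\dots<t_L=1$ be the normalized bitrates, with gaps $s_l=t_{l+1}-t_l$.

For $j\le j_0$, put $\kappa_j=4^j/W$. Use the features $\phi_{k,l}(x)=\mathbb 1(x_k>t_l)$, $l<L$, with Gaussian noise of parameter $\gamma_{k,l}=\kappa_js_l$. The cost is $\kappa_j$, because

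$$
\sum_ls_l|\phi_{k,l}(x)-\phi_{k,l}(x')|=|x_k-x_k'|.
$$

Let $s_l(\theta)\le s_l$ be the length of $[t_l,t_{l+1}]\cap[0,\theta]$. Then $F(\theta)=\sum_{k,l}\omega_ks_l(\theta)\phi_{k,l}(x)$. Substituting the noisy features gives an unbiased estimator with variance

$$
\sum_{k,l}\frac{\omega_k^2s_l(\theta)^2}{\kappa_js_l}\le\frac W{\kappa_j}=\epsilon_j^2 .
$$

For $j>j_0$, use $\phi(x)=x$ with Laplace noise of parameter $\kappa_j=2^{j+1}$. Substitute the noisy coordinates into the definition of $F$. By the triangle inequality, the error is at most $W\sqrt2/\kappa_j\le\epsilon_j$.

For $j\le j_0$, we have $\bar\kappa_j\le2\cdot4^j/W$. Since $2^{j_0}<2W$, we also have $\kappa_j\le2^{j+1}$ and $\bar\kappa_j\le2^{j+2}$ for all $j$. The sum in (9) is at most

$$
2\sqrt2\,j_0\sqrt W+4W\sum_{j>j_0}2^{-j/2}\le(3j_0+10)\sqrt W\le13\sqrt W\log_2(2W).\qquad∎
$$

**Lemma 3 (Regularizer for the QoE).** *The losses allowed by Condition 1 have a $\Gamma$-regularizer with $\Gamma\le C_1\vartheta G\Delta$.*

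*Proof.* Up to a constant, $f_i(x)=f_i^{\rm V}(x)+c_i\Delta\sum_kx_k$, where $f_i^{\rm V}$ collects the first three terms of (3) with the sign reversed. Put $\theta_i=F(1)/W_i\in[0,1]$. Using $[\theta-x_k]^+=\theta-\min\{x_k,\theta\}$, we obtain

$$
f_i^{\rm V}=-u_i(\mu_i)-l^{\rm E}\mu_i+l^{\rm A}\Delta\big(F(1)-F(\theta_i)\big),\qquad\mu_i=R_1W_i+\Delta F(1). \tag{10}
$$

Take two independent copies of the summary $Y_j$ from Lemma 2. Use the first to estimate $F(1)$ by $\widehat F$, and let $\hat\theta$ be the point of $[0,1]$ nearest to $\widehat F/W_i$. Use the second to estimate $F(\hat\theta)$. Conditionally on the first copy, this estimate has error at most $\epsilon_j$. Since $F$ is $W_i$-Lipschitz,

$$
|F(\hat\theta)-F(\theta_i)|\le|\widehat F-F(1)|.
$$

Substitution into (10) therefore estimates $f_i^{\rm V}$ with error at most $(U+l^{\rm E}+3l^{\rm A})\Delta\epsilon_j$. This is at most $e_j:=3A\Delta\epsilon_j$. Also, $f_i^{\rm V}$ varies by at most $A\Delta W\le e_0$ over $\mathcal X$. Lemma 1, with costs $2\kappa_j$, gives a $\Gamma_1$-regularizer for these functions, where $\Gamma_1\le3\sqrt2\,C_0\vartheta A\Delta\sqrt W$.

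For the remaining term, let $\sigma(x)=\sum_kx_k\in[0,K]$ and take the function

$$
p\mapsto\frac{c\Delta}{2\sqrt K}\langle\sigma,p\rangle^2 .
$$

Its Bregman divergence is $\frac{c\Delta}{2\sqrt K}\langle\sigma,p-q\rangle^2$, and its gradient is $\frac{c\Delta}{\sqrt K}\langle\sigma,p\rangle\sigma$. It is thus a $\Gamma_2$-regularizer for the losses $c_i\Delta\sigma$, with $\Gamma_2=c\Delta\sqrt K$.

The sum of the two regularizers satisfies (5) with $\Gamma=\Gamma_1+\Gamma_2$. It satisfies (4) because $y_1^2/\Gamma_1+y_2^2/\Gamma_2\ge(y_1+y_2)^2/\Gamma$ for all real $y_1,y_2$. ∎

DBS360 uses the regularizer of Lemma 3.

#### 3.4.3 Bound of the Dynamic Regret

We bound the regret of one epoch and then sum over the epochs.

**Lemma 4 (Regret of Each Epoch).** *Consider an epoch with $n$ segments and budget $E$. Let $v_1,\dots,v_n\in\mathcal X$ have $\ell_1$ path length $\Pi$. For every learner $\nu$:*

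*(A)* $\displaystyle\sum_i\big(\ell_{i,\nu}-f_i(v_i)\big)\le\frac{\Gamma(2K+\Pi)}{\eta_\nu}+\eta_\nu\Gamma E$;

*(B)* $\displaystyle\sum_i\big(\langle f_i,p_i\rangle-\ell_{i,\nu}\big)\le\Gamma\sqrt{KE}\,\big((\nu+1)\ln2+\tfrac12\big)$.

*Proof.* For the analysis, continue (6) and (7) through all $n$ segments, including those not observed before the epoch ends.

*Proof for Statement (A):* Drop the index $\nu$ and write $\psi_s=\psi_{q_s}$. Optimality in (6) gives

$$
\langle\eta f_s+\psi_{s+1}-\psi_s,\ q-q_{s+1}\rangle\ge0\quad\text{for all }q\in\mathcal P. \tag{11}
$$

Let $\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,h\rangle|$, which is finite for differences of distributions by (4). Taking $q=q_s$ in (11) and using (4),

$$
\eta\|q_s-q_{s+1}\|_{\mathcal F}\ge B(q_s,q_{s+1})+B(q_{s+1},q_s)\ge\|q_s-q_{s+1}\|_{\mathcal F}^2/\Gamma .
$$

Each step therefore has length at most $\eta\Gamma$ in this seminorm. Hence

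$$
\sum_i\langle f_i,q_{i-m_i}-q_{i+1}\rangle\le\eta\Gamma\sum_i(1+m_i)\le\eta\Gamma E. \tag{12}
$$

Define $b_s(x)=B(\delta_x,q_s)-\Psi(\delta_x)$. This equals $-\psi_s(x)$ plus a constant, so it is $\Gamma$-Lipschitz. Taking $q=\delta_{v_s}$ in (11) and expanding the Bregman divergences gives

$$
\eta\langle f_s,q_{s+1}-\delta_{v_s}\rangle\le b_s(v_s)-b_{s+1}(v_s)-B(q_{s+1},q_s).
$$

The sum of the right-hand side over $s$ is at most $b_1(v_1)-b_{n+1}(v_n)+\Gamma\Pi$.

By (5), each gradient varies by at most $\Gamma K$ over $\mathcal X$, so $\Psi$ varies by at most $\Gamma K$ over $\mathcal P$. Thus $b_1(v_1)\le-\Psi(q_1)+\Gamma K$ and $-b_{n+1}(v_n)\le\Psi(\delta_{v_n})\le\Psi(q_1)+\Gamma K$. Dividing by $\eta$ and adding (12) proves (A).

*Proof for Statement (B):* Apply (4) to $\delta_x$ and $\delta_{x'}$ in both orders, add, and use (5). This gives $(f(x)-f(x'))^2\le2\Gamma^2K$. The entries of each vector $\ell_i=(\ell_{i,\nu})_\nu$ therefore lie in an interval of length $\Gamma\sqrt{2K}$.

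Let $N_s$ be the normalizing sum in (7). By Jensen's inequality,

$$
N_s/N_{s+1}=\sum_\nu w_{s+1,\nu}e^{\tau\ell_{s,\nu}}\ge e^{\tau\langle w_{s+1},\ell_s\rangle}.
$$

Multiply over $s$, and use $N_1\le2$ and $N_{n+1}\ge2^{-\nu}\exp(-\tau\sum_s\ell_{s,\nu})$. We obtain

$$
\sum_s\big(\langle w_{s+1},\ell_s\rangle-\ell_{s,\nu}\big)\le\frac{(\nu+1)\ln2}\tau .
$$

Join $w_s$ to $w_{s+1}$ by the distributions proportional to $w_{s,\nu}e^{-t\ell_{s,\nu}}$, for $0\le t\le\tau$. Along this path, the derivative of the mean of $\ell_i$ is minus the covariance of $\ell_i$ and $\ell_s$. Its absolute value is at most $\Gamma^2K/2$. Therefore

$$
\sum_i\langle w_{i-m_i}-w_{i+1},\ell_i\rangle\le\tau\Gamma^2KE/2 .
$$

Since $\langle f_i,p_i\rangle=\langle w_{i-m_i},\ell_i\rangle$, the last two displays prove (B). ∎

**Theorem 1 (Dynamic Regret).** *Under Condition 1, for every finite bitrate set, every realization, and every comparator sequence $\boldsymbol v$ in $\mathcal R^K$, DBS360 satisfies*

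$$
\overline{\mathrm{Reg}}_I(\boldsymbol v)\le C\,\min\{\chi,\log_2(2W)\}\;G\sqrt{\big(R^2+\Delta P(\boldsymbol v)\big)D}. \tag{13}
$$

*Proof.* Fix an epoch, and let $\Pi\le P(\boldsymbol v)/\Delta$ be the path length of the normalized comparator within it. Put $z=\sqrt{2+\Pi/K}$. The epoch has at most $E$ segments, so $\sqrt2\le z\le\sqrt{E+1}$. Hence some learner $\nu$ satisfies $z\le2^\nu<2z$.

For this learner, the bound in Lemma 4(A) is

$$
\Gamma\sqrt{KE}\,(z^2/2^\nu+2^\nu)\le3z\Gamma\sqrt{KE}.
$$

The bound in Lemma 4(B) is at most $\Gamma\sqrt{KE}\,(\ln(4z)+\frac12)\le2z\Gamma\sqrt{KE}$. The epoch thus contributes at most $5\Gamma\sqrt{(2K+\Pi)E}$.

The budgets are distinct powers of two smaller than $2D$, so their square roots sum to at most $5\sqrt D$. Consequently,

$$
\overline{\mathrm{Reg}}_I(\boldsymbol v)\le25\Gamma\sqrt{(2K+P(\boldsymbol v)/\Delta)D}.
$$

Lemma 3 and $R^2=K\Delta^2$ give (13). ∎

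#### 3.4.4 Sublinear Dynamic Regret

**Corollary 1 (Sublinear Dynamic Regret).** *Under Condition 1, with probability at least $1-\delta$, simultaneously for all $\boldsymbol v$,*

$$
\mathrm{Reg}_I(\boldsymbol v)\le C\vartheta G\sqrt{\big(R^2+\Delta P(\boldsymbol v)\big)D}+GR\sqrt{\tfrac I2\ln\tfrac1\delta}.
$$

*For fixed system parameters and fixed $\delta$, this is $o(I)$ whenever $(1+P(\boldsymbol v))D=o(I^2)$.*

*Proof.* The difference $\mathrm{Reg}_I-\overline{\mathrm{Reg}}_I$ does not depend on $\boldsymbol v$. Given the past and the parameters of segment $i$, its $i$th term has mean zero and lies in an interval of length $GR$. Apply the Azuma–Hoeffding inequality and Theorem 1. ∎

If the $m_i$ are bounded, every path length $o(I)$ gives sublinear regret. This includes cases that [1] does not cover even on a convex set. For example, if segments are observed in pairs, then $V_\emptyset\ge I/2$ and (1) is linear in $I$, whereas $D\le2I$.

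### 3.5 Algorithm Modification

#### 3.5.1 The Variation Condition of Tang and Wong

The quantity $V_r$ is not an ordinary path length, so we treat it separately. For $i\le I+1$, let $\mathcal I_i$ be the set of segments observed between decisions $i-1$ and $i$. An online rule selects $J_i\in\mathcal I_i$ if this set is nonempty, and otherwise keeps $J_i=J_{i-1}$. One such rule is that of OBS360, which the player can simulate. The condition in [1] is

$$
\sum_{i\le I+1}\mathbb 1(\mathcal I_i=\emptyset)\le V_\emptyset,\qquad\sum_{i\le I+1}|\mathcal I_i|\,\big\|\boldsymbol r^*_{J_i}-\boldsymbol r^*_{J_{J_i}}\big\|_2\le V_r, \tag{14}
$$

where we omit terms with an undefined index.

We add a learner $\nu=0$ to (7). It proposes $\boldsymbol r^*_{J_i}$ for segment $i$, or any vector if $J_i$ is undefined, and it keeps its state across epochs. This is a delayed version of the rule of playing the previous optimum [20].

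**Corollary 2 (Regret under the Condition of [1]).** *Under Condition 1, the modified algorithm satisfies (13). If (14) also holds, then*

$$
\overline{\mathrm{Reg}}_I(\boldsymbol r^*)\le G\min\{V_r+2RV_\emptyset,\ RI\}+C\vartheta GR\sqrt{IV_\emptyset}.
$$

*Proof.* The proof of Lemma 4(B) allows arbitrary proposals, and $N_1\le2$ still holds. So (13) is unchanged, and the total regret relative to learner $0$ is at most $6\Gamma\sqrt{KD}$. Since $1+m_i=\sum_{s\le i}(1-|\mathcal I_s|)\le V_\emptyset$, we have $D\le IV_\emptyset$.

The sets $\mathcal I_i$ are disjoint, so at most $V_\emptyset$ segments are never selected. Also, $J_s$ is undefined for at most $V_\emptyset$ segments $s$. Learner $0$ loses at most $GR$ on any segment, including these. Every other segment has the form $s=J_i$ with $\mathcal I_i\ne\emptyset$. On it, learner $0$ loses at most $G\|\boldsymbol r_s^*-\boldsymbol r^*_{J_s}\|_2$, and these terms sum to at most $GV_r$ by (14). ∎

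The minimum of two numbers is at most their geometric mean. For regular FoVs, the bound is therefore at most a constant times (1), with $G$ as the gradient bound. It holds without convexity, and $V_r$ no longer multiplies $I$.

#### 3.5.2 Infinite Bitrate Sets

Theorem 1 extends to every compact $\mathcal R$, convex or not. In an epoch with budget $E$, use a finite subset that contains both endpoints and is within $\Delta/E$ of every point of $\mathcal R$. Rounding a comparator to this subset adds at most $2K\Delta$ to its path length in the epoch. It changes the total QoE of the epoch by at most $GR$. Since the bound in Lemma 3 does not depend on $L$, only the constant $C$ changes.

## 4 Performance Evaluation

Our evaluation is analytical. We examine OBS360 on a finite set, prove that (13) is tight, and then study the role of the assumptions and the running time.

We will use the following consequence of Hölder's inequality:

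$$
\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}. \tag{15}
$$

For a sum of $t$ independent uniform signs, it gives $\mathbb E|Z|\ge\sqrt{t/3}$ and $\mathbb E[Z]^+\ge\sqrt{t/12}$. Each regret lower bound uses a random instance, and averaging then yields a fixed instance.

### 4.1 OBS360 on a Finite Bitrate Set

The OBS360 update takes a gradient step of size $\alpha$ from an earlier decision and returns the nearest point of $\mathcal R^K$. If $\alpha G$ is less than half the smallest bitrate gap, that point is the earlier decision itself. The stepsize $\alpha=\alpha_0I^{-1/\gamma}$ of [1] has this property for large $I$. OBS360 then never leaves its initial vector. If this vector is suboptimal, the regret is linear even with constant parameters and no delay.

### 4.2 DBS360 and the Optimal Online Performance

**Theorem 2 (Lower Bound).** *Suppose that the frame splits into $n=K/W\ge2$ squares of $W$ tiles each. Let $P\ge0$, let $d\ge1$ be an integer, put $S=1+\lfloor P/(K\Delta)\rfloor$, and let $I\ge ndS$. Let segment $s$ be observed just before decision $s+d$. For every bitrate set and every algorithm, there are an instance with square FoVs and linear utility, and a comparator with $P(\boldsymbol v)\le P$, such that*

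$$
\mathbb E\,\mathrm{Reg}_I(\boldsymbol v)\ge\frac G{26}\sqrt{(R^2+\Delta P)D}.
$$

*This holds even if the algorithm may use every bitrate in $[R_1,R_L]$.*

*Proof.* Take $u_i(\mu)=U\mu$, $l^{\rm E}=l^{\rm A}=0$, and $c_i=c=U/n$. Then $G\le2U\sqrt W$, $D\le dI$, and

$$
\widetilde Q_i(\boldsymbol r)=U\sum_k(\omega_{i,k}-1/n)\,r_k .
$$

Form $S$ phases, each with $m=\lfloor I/(dS)\rfloor\ge n$ blocks of $d$ consecutive segments. For each block, and for each leftover segment, choose the FoV independently and uniformly from the $n$ squares. The FoV of a block is not revealed within the block, so the player's expected QoE is zero.

In a given phase, let $Z_a$ be the number of blocks that use square $a$, minus $m/n$. The comparator assigns $R_L$ to the squares with $Z_a>0$ and $R_1$ to the others. It stays fixed on the leftover segments, where its expected QoE is zero. Its path length is at most $(S-1)K\Delta\le P$. Since $\sum_aZ_a=0$, its QoE in the phase is $UW\Delta d\sum_a[Z_a]^+$.

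The centered binomial variable $Z_a$ has variance $\sigma^2\ge m/(2n)\ge1/2$. Its fourth moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. By (15), $\mathbb E[Z_a]^+\ge\frac12\sqrt{m/(10n)}$. Using $m\ge I/(2dS)$, the expected regret is at least

$$
\tfrac12\,SUW\Delta d\sqrt{nm/10}\ \ge\ U\sqrt W\sqrt{R^2SdI/80}.
$$

Finally, $R^2S\ge(R^2+\Delta P)/2$ and $2\sqrt{160}<26$. ∎

Square FoVs admit $\chi=20$, so Theorems 1 and 2 match up to an absolute constant. For regular FoVs, two bitrate levels and a whole interval thus have the same worst-case order of regret.

### 4.3 Role of the QoE Structure and the FoV Shape

The proofs of (1) and (2) use only the concavity of the objective and a gradient bound. These properties cannot give Theorem 1.

**Proposition 1 (General Concave Objectives).** *Let $L=2$ and $K\ge8$, with no delay. Suppose that (3) is replaced by arbitrary concave $\overline Q$-Lipschitz functions on $[R_1,R_2]^K$. Then, for arbitrarily large $I$, every algorithm on $\mathcal R^K$ has worst-case expected regret $\Omega(\overline QR\sqrt{KI})$ against a fixed vector.*

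*Proof.* Rescale the decision set to $\{\pm K^{-1/2}\}^K$, so that $R=2$. By Hoeffding's inequality, at most a fraction $e^{-K/8}$ of its points are at distance less than $1$ from a given point. For $h=\lfloor K/8\rfloor$, a greedy choice therefore gives points $v_\sigma$, indexed by $\sigma\in\{\pm1\}^h$, with pairwise distances at least $1$.

Let $b(z)=([\frac14-\|z\|_2^2]^+)^2$. This function is continuously differentiable, and its gradient has norm at most $1/2$. Where $b>0$, its Hessian has eigenvalues in $[-1,2]$. Split $I=hm$ segments into $h$ equal groups. In group $t$, use the objective

$$
\xi_i\sum_\sigma\sigma_t\,b(x-v_\sigma)-\|x\|_2^2,
$$

with independent uniform signs $\xi_i$. The bumps do not overlap, so the objective is concave, and it is $3$-Lipschitz on the unit ball.

On the decision set, the term $\|x\|_2^2$ is constant. The remaining term has mean zero for the player. Choosing each $\sigma_t$ as the sign of $\sum\xi_i$ over group $t$ gives expected regret at least $h\sqrt{m/3}/16=\Omega(\sqrt{KI})$. ∎

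The factor $\vartheta$ also cannot be dropped from Theorem 1 when FoVs are arbitrary.

**Proposition 2 (Scattered FoVs).** *Let $\mathcal R=\{1,2\}$, $W=K$, and $\chi=\infty$, with no delay and with nondecreasing Lipschitz utilities. For all large $K$ and arbitrarily large $I$, every algorithm has worst-case expected regret $\Omega(GR\sqrt{I\log W})$ against a fixed vector.*

*Proof.* Let $n=2^h$ be the largest power of two with $K\ge2\cdot10^4n^2$, and put $\epsilon=1/(100\sqrt n)$. There are $g_1,\dots,g_K\in\mathbb R^n$ such that, for all nonzero $a\in\{0,\pm1\}^n$ and all $y\in\{\pm1\}^n$, every $g_k^\top a$ is nonzero and

$$
\left|\frac{\#\{k:g_k^\top a>0,\ g_k^\top y>0\}}K-\frac14-\frac1{2\pi}\arcsin\frac{a^\top y}{\|a\|_2\|y\|_2}\right|\le\epsilon. \tag{16}
$$

Indeed, for independent standard Gaussian vectors, the expression inside the absolute value has mean zero by Sheppard's orthant formula. Hoeffding's inequality bounds the total failure probability by $2\cdot6^ne^{-4n}<1$.

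Take $l^{\rm E}=l^{\rm A}=0$ and $c_i=1/2$. We assign to each dyadic block $T\subseteq\{1,\dots,n\}$ a vector $a_T$ with entries $\pm1$ on $T$ and zero elsewhere. Singletons receive the coordinate vectors. The other vectors are determined in stages $j=1,\dots,h$. For stage $j$, define

$$
\varphi_j(z)=\min\big\{\big[|z-\tfrac14|-\epsilon\big]^+,\ \lambda_j\big\},\qquad\lambda_j=\tfrac1{10}\sqrt{2^j/n}.
$$

In this stage, each block $T$ of size $2^j$, with halves $T'$ and $T''$, receives $m2^j$ segments. Each of these segments draws independent uniform signs $\xi_i,\zeta_i$ and has

$$
\omega_{i,k}=\mathbb 1\big(\zeta_ig_k^\top(a_{T'}+a_{T''})>0\big),\qquad u_i(\mu)=\mu+\xi_iK\varphi_j\big((\mu-W_i)/K\big).
$$

This utility is nondecreasing and $2$-Lipschitz, so $GR=5K/2$. Let $\Xi_T$ be the sum of the signs $\xi_i$ for block $T$. Set $a_T=a_{T'}+a_{T''}$ if $\Xi_T>0$, and $a_T=a_{T'}-a_{T''}$ otherwise. In total, there are $I=hnm$ segments.

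Up to a term independent of $x$, the QoE is

$$
\sum_k(\omega_{i,k}-\tfrac12)x_k+\xi_iK\varphi_j\Big(\frac1K\sum_k\omega_{i,k}x_k\Big),
$$

which has mean zero for the player. Let $y=a_{\{1,\dots,n\}}$, and take the comparator $x_k=\mathbb 1(g_k^\top y>0)$. It is independent of the signs $\zeta_i$, so its linear term also has mean zero.

On each block $T$, the vector $y$ equals $\pm a_T$. Its cosine with $\zeta_i(a_{T'}+a_{T''})$ is therefore $\pm\sqrt{2^j/n}$ if $\Xi_T>0$, and zero otherwise. By (16), the value of $\varphi_j$ at the comparator is $\lambda_j$ in the first case and zero in the second. The expected regret is thus

$$
\sum_{j=1}^h\frac n{2^j}K\lambda_j\,\mathbb E[\Xi_T]^+\ge\sum_{j=1}^h\frac n{2^j}K\lambda_j\sqrt{\frac{m2^j}{12}}=\frac K{10}\sqrt{\frac{hI}{12}} .
$$

Since $h=\Theta(\log K)$, the claim follows. ∎

### 4.4 Computational Complexity

The next reduction is in the spirit of Barahona's hardness result for spin systems [21].

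**Proposition 3 (Hardness).** *Fix $\gamma>0$. Unless NP = RP, no randomized algorithm with running time polynomial in $K$ and $I$ has expected regret at most $\mathrm{poly}(K)\,I^{1-\gamma}$ against every fixed vector. This holds for $\mathcal R=\{1,2\}$, unit square FoVs, nondecreasing concave utilities, bounded coefficients, and no delay.*

*Proof.* Maximum independent set is NP-hard on planar graphs of maximum degree three [22]. Such a graph can be drawn, in polynomial time, on a grid of polynomial size with its edges as internally disjoint grid paths [23]. Let the graph have $n$ vertices, and identify the grid points with tiles.

For $x\in\{0,1\}^K$, define $H(x)$ as the sum of $x_k$ over the vertex tiles, minus penalties. Orient each path. Its last step $(k,k')$ costs $nx_kx_{k'}$, and every other step costs $n\mathbb 1(x_k\ne x_{k'})$. If any penalty is paid, then $H\le0$. The assignments without penalties select exactly the independent sets. Thus $H$ is integer-valued, and its maximum is the independence number.

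Since $2x_kx_{k'}=x_k+x_{k'}-\mathbb 1(x_k\ne x_{k'})$, we can write

$$
\frac{H(x)}{12n}=\sum_kh_kx_k+\sum_{\{k,k'\}}h_{kk'}\mathbb 1(x_k\ne x_{k'}).
$$

The second sum is over adjacent tiles, and all coefficients have absolute value at most $1/4$. Take $l^{\rm E}=0$ and $l^{\rm A}=1$, and define two kinds of segments.

- For each adjacent pair, the FoV covers half of each tile. The utility interpolates $u(1)=0$, $u(3/2)=3/4+h_{kk'}$, and $u(2)=1$ linearly, so it is nondecreasing and concave. Utility minus degradation equals $(x_k+x_{k'})/2+h_{kk'}\mathbb 1(x_k\ne x_{k'})$.
- For each tile $k$, the FoV is that tile. The utility is linear with slope $3-\deg(k)/2+h_k>0$, where $\deg(k)$ is its number of neighbors.

Let $n'$ be the number of these segments, and set $c_i=3/n'$. Draw each segment of the video independently and uniformly from them. The mean QoE is then $H(x)/(12nn')$ plus a constant.

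For a polynomially large $I$, the assumed regret bound makes the expected average of $\max H-H(x)$ over the player's decisions at most $1/2$. With probability at least $1/2$, some decision therefore maximizes $H$. Evaluating $H$ at all decisions gives an RP algorithm for independent set. ∎

## 5 Conclusion

We showed that bitrate selection for 360-degree video admits sublinear dynamic regret on nonconvex bitrate sets, which answers the question in [1]. For regular FoVs, DBS360 attains the optimal convex rate on every bitrate set. For arbitrary FoVs, it is within a factor $O(\log(2W))$ of that rate.

Three questions remain. First, for arbitrary FoVs, the necessary factor lies between $\sqrt{\log W}$ and $\log W$. Our lower bound uses nonconcave utilities, and we do not know whether concave utilities need any such factor. Second, Proposition 3 leaves room for efficient algorithms with approximate guarantees. Third, our bounds concern the per-segment objective (3), as does the theorem of [1]. Guarantees for the QoE of a whole session would also have to account for buffer dynamics and for the bitrate changes caused by random draws.
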